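\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\begin{center}
\textbf{\large Gradient Tracking on Riemannian Manifolds:\\
a Short Convergence Proof and a Necessary Correction}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}
We revisit Shah's convergence theorem for distributed geodesically convex
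optimization with gradient tracking. Its proof treats parallel transport as
independent of the path, and we show that the theorem is false as printed: on
the sphere and on the hyperbolic plane, two nodes can stop forever at a point
that is not optimal. We give a short proof of a corrected theorem, with the same
geometric hypotheses and the full range of step sizes. The corrected bound has
a different constant and one extra term. That term vanishes whenever the
transport is path independent, which can always be arranged without extra
communication. The proof consists of two Taylor expansions of one Lyapunov
function. It needs no Fr\'echet mean, no consensus rate and no decay estimate for
the tracking error.

\medskip
\noindent\textbf{Key words} Riemannian Optimization, Distributed Optimization,
Gradient Tracking, Holonomy.

\section{Introduction}

Suppose that each of the $n\ge2$ nodes of a connected graph with edge set $\Ed$
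knows one function $f^i$ on a Riemannian manifold $\M$. The nodes talk only to
their neighbours, and they must agree on a minimizer $w^*$ of
$f=\frac1n\sum_i f^i$. With one copy of the variable per node, the problem is
\begin{equation}\label{problem}
\begin{aligned}
\text{minimize}\qquad & f(\x):=\frac1n\sum_{i=1}^n f^i(x^i),\\
\text{subject to}\qquad & \varphi(\x):=\frac12\sum_{\{i,j\}\in\Ed}d^2(x^i,x^j)=0 .
\end{aligned}
\end{equation}
Shah \cite{shah} proposed a method for \eqref{problem}, recalled in Section 3,
which alternates a consensus step of size $\epsilon$ with a step of size $a_k$
along a tracked gradient. His main result \cite[Theorem 6]{shah} concerns
geodesically convex $f^i$. It asserts that the iterates $\vv_m$ satisfy
\begin{equation}\label{claim}
\sum_{m=0}^k 2a_m\big(f(\vv_m)-f(w^*)\big)\le d^2(\w_0,\w^*)+K_0\sum_{m=0}^k a_m^2
\end{equation}
with an explicit constant $K_0$. From this he deduces
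$\liminf_k f(v_k^i)=f(w^*)$ when $\sum a_k=\infty$ and $\sum a_k^2<\infty$.

\medskip
\noindent\textit{Overview of the present work}: The argument in \cite{shah}
relies on two statements that curvature can invalidate.

(i) The transport $\T$ that moves vectors between tangent spaces is taken to be
\emph{transitive}, that is, $\T_y^z\T_x^y=\T_x^z$. This fails for parallel
transport, and the gap cannot be filled. Section 5.1 shows that, for the
algorithm as printed, \eqref{claim} can fail for every value of $K_0$.

(ii) The potential $\varphi$ is taken to be locally convex
\cite[Lemma 4]{shah}. It is not so on the sphere: the distance between two points
moving north side by side along nearby meridians peaks at the equator. This
statement turns out to be unnecessary.

Because of (i), we do not prove the printed statement. We prove the following.
\begin{itemize}
\item For every transport, parallel transport included, \eqref{claim} holds with
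an explicit constant $K$ in place of $K_0$ and an added bias term
(Theorem~\ref{main}).
\item For a transitive transport the bias is zero, and all the asymptotic
conclusions follow (Corollary~\ref{conv}). A transitive transport is available
under any curvature, and it equals parallel transport whenever the identity
used in \cite{shah} is true.
\item The change of constant is also forced, since the printed $K_0$ is too
small even on a flat circle (Section 5.2).
\end{itemize}
The idea of the proof is that the consensus step lowers a suitable Lyapunov
function by a fixed multiple of $\varphi$. The errors of the descent step are of
order $a_k\sqrt\varphi$, so this gain absorbs them within the same iteration, at
a cost of order $a_k^2$.

\medskip
\noindent\textit{Relevant Literature}: The consensus step is that of Tron, Afsari
and Vidal \cite{tron}. The use of the squared distance to $w^*$ together with
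curvature comparison follows Zhang and Sra \cite{zhang}. Gradient tracking and
its conservation law come from the Euclidean literature \cite{di,nedic,qu}, as
do Lyapunov functions containing a consensus penalty \cite{yuan}.

The closest correct proof known to us is that of Nguyen and Uribe \cite{nu1},
for a method without tracking; their paper \cite{nu2} treats exact Fr\'echet
averaging. Inequality \eqref{edge} below appears in the proof of
\cite[Theorem 2]{nu1}, and in qualitative form in \cite[Lemma 6]{tron}. In
\cite{nu1} the resulting gain is discarded. Disagreement is then bounded by a
separate theorem, which needs Fr\'echet means, distortion bounds for the
logarithm map and the variance contraction theorem of Sahinoglu and Shahrampour
\cite{ss}. Keeping the gain removes that whole stage. Our proof also avoids the
mixing estimates and the Jacobi field computation in the appendices of
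\cite{shah}.

Storing the trackers in one linear space, which is what our transitive transport
amounts to, is not a new idea. It is done in the ambient space by Chen, Garcia,
Hong and Shahrampour \cite{chen} on the Stiefel manifold, and by Sahinoglu, Cai
and Shahrampour \cite{hrgt} on embedded manifolds. The latter also suggest other
norm-preserving representations. They obtain last-iterate rates for their
algorithm with sufficiently small fixed steps, using the contraction theorem of
\cite{ss} and a tracking-error estimate. We have not seen the failure of
\eqref{claim} recorded elsewhere.

Sections 2 and 3 give the background and the algorithm. The whole convergence
proof is in Sections 4.1 and 4.2. Section 4.3 bounds the bias of parallel
transport, and Section 5 contains the counterexamples.

\medskip
\noindent\textit{Some Notation}: Boldface denotes $n$-tuples, such as
$\x=(x^1,\dots,x^n)$ and $\w^*=(w^*,\dots,w^*)$. The space $\M^n$ carries the
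product metric, and $\nabla$ is always the Riemannian gradient.

\section{Additional Background}

\subsection{Basic Definitions}

\textbf{(i) The domain:} $\M$ is complete, with sectional curvature in
$[\kappa_{\min},\kappa_{\max}]$. The set $\X\subset\M$ is compact and convex: any
$x,y\in\X$ are joined by a unique minimizing geodesic, this geodesic lies in
$\X$, and $\Exp_x^{-1}y$ is smooth in $(x,y)$. The minimizer $w^*$ belongs to
$\X$, and every point of $\X$ is within distance $r$ of it. If $\kappa_{\max}>0$
we require $r<\pi/(2\sqrt{\kappa_{\max}})$.

\smallskip\noindent
\textbf{(ii) The squared distance:} For $z\in\X$ let $h_z=\frac12d^2(\cdot,z)$, so
that $\nabla h_z(x)=-\Exp_x^{-1}z$. The Hessian comparison theorem
\cite[Section 6.4]{petersen} states that, at points of $\X$ within distance $r$
of $z$,
\begin{equation}\label{hess}
\theta I\preceq\Hess h_z\preceq\xi I .
\end{equation}
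Here $\theta=r\sqrt{\kappa_{\max}}\cot(r\sqrt{\kappa_{\max}})>0$ if
$\kappa_{\max}>0$, and
$\xi=r\sqrt{-\kappa_{\min}}\coth(r\sqrt{-\kappa_{\min}})$ if $\kappa_{\min}<0$.
In the remaining cases the respective constant is $1$. We write $h=h_{w^*}$.

\smallskip\noindent
\textbf{(iii) Convexity:} A differentiable geodesically convex function $\psi$ on
$\X$ satisfies $\psi(w^*)\ge\psi(x)+\ip{\nabla\psi(x)}{\Exp_x^{-1}w^*}$, that is,
\begin{equation}\label{convex}
\ip{\nabla h(x)}{\nabla\psi(x)}\ge\psi(x)-\psi(w^*).
\end{equation}

\smallskip\noindent
\textbf{(iv) Transport:} A \emph{transport} is a family of linear isometries
$\T_x^y:T_x\M\to T_y\M$, smooth in $(x,y)\in\X^2$, with $\T_x^x=I$. Parallel
transport $P_x^y$ along minimizing geodesics is an example, and it is transitive
when $\M$ is flat. For any $o\in\X$, the \emph{anchored transport}
\begin{equation}\label{anchor}
\T_x^y=P_o^yP_x^o
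\end{equation}
is transitive under any curvature, because $P_y^oP_o^y=I$. It equals $P$ if $P$
is transitive. For every transport, smoothness and compactness give a constant
$\Lambda$ with
\begin{equation}\label{lip}
\|\T_x^z\nabla h(x)-\T_y^z\nabla h(y)\|\le\Lambda\,d(x,y)\qquad(x,y,z\in\X).
\end{equation}
For parallel transport in Euclidean space, $\theta=\xi=\Lambda=1$.

\subsection{Euclidean Distributed Optimization}

The weight matrix $Q=[q_{ij}]$ is nonnegative and doubly stochastic. For $i\ne j$
we have $q_{ij}>0$ exactly when $\{i,j\}\in\Ed$. Let $\Delta$ be the largest
degree of the graph and $\lambda>0$ the second smallest eigenvalue of its
Laplacian. By the variational description of $\lambda$, vectors $u^1,\dots,u^n$
in a Euclidean space, with mean $\bar u$, satisfy
\begin{equation}\label{poincare}
\sum_i\|u^i-\bar u\|^2\le\frac1\lambda\sum_{\{i,j\}\in\Ed}\|u^i-u^j\|^2 .
\end{equation}

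\subsection{Consensus on Riemannian Manifolds}

For $\x\in\X^n$, the $i$th component of $\nabla\varphi(\x)$ is
$-\sum_{j:\{i,j\}\in\Ed}\Exp_{x^i}^{-1}x^j$. The Cauchy--Schwarz inequality,
applied at each node and along a path from $i$ to $j$ respectively, gives
\begin{equation}\label{cs}
\|\nabla\varphi(\x)\|^2\le4\Delta\,\varphi(\x),\qquad
d^2(x^i,x^j)\le2n\,\varphi(\x).
\end{equation}
We fix $\mu$ with $\Hess\varphi\preceq\mu I$ on $\X^n$. This is the constant
$\mu_{\max}$ of \cite{shah}.

\section{A Distributed Optimization Algorithm on Riemannian Manifolds}

\noindent\textbf{Algorithm 1.} Fix a transport $\T$ and step sizes
$\epsilon,a_k>0$. Every node starts at the same point $w_0^i=o\in\X$. For
$k=0,1,\dots$, node $i$ computes
\begin{align*}
\text{(S1)}\qquad v_k^i&=\Exp_{w_k^i}\big(-\epsilon\,\nabla_{w^i}\varphi(\w_k)\big),\\
\text{(S2)}\qquad g_k^i&=\sum_j q_{ij}\,\T_{v_{k-1}^j}^{v_k^i}g_{k-1}^j
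   +\nabla f^i(v_k^i)-\T_{v_{k-1}^i}^{v_k^i}\nabla f^i(v_{k-1}^i),\\
\text{(S3)}\quad w_{k+1}^i&=\Exp_{v_k^i}(-a_kg_k^i).
\end{align*}
For $k=0$, step (S2) is replaced by $g_0^i=\nabla f^i(v_0^i)$.

\medskip
The choice $\T=P$ is Shah's algorithm. The choice \eqref{anchor} uses the same
messages, since every node knows $o$. We assume the following throughout
Section 4.
\begin{enumerate}
\item[(A1)] Each $f^i$ is differentiable and geodesically convex on $\X$.
\item[(A2)] The geodesic segments traced in (S1) and (S3) lie in $\X$.
\item[(A3)] $\|\nabla f^i\|\le C$ on $\X$, and $\|g_k^i\|\le C$, for all $i$ and $k$.
\item[(A4)] $0<\epsilon<2/\mu$.
\end{enumerate}
These are the working assumptions of \cite[Section 4]{shah}, where (A2) is used
tacitly. That paper also assumes Lipschitz gradients, an aperiodic $Q$ and
bounded ratios $a_k/a_{k+1}$. We need none of these three.

\section{Convergence Analysis}

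Our Lyapunov function is
\[
V=H+\frac{\epsilon\beta}{2}\,\varphi,\qquad\text{where}\quad
H(\x)=\sum_i h(x^i),\quad \beta=\frac{\xi}{1-\epsilon\mu/2}.
\]
Condition (A4) makes $\beta$ positive. By \eqref{hess}, the Hessian of $V$ on
$\X^n$ is at most $\xi+\epsilon\beta\mu/2=\beta$. Hence, along any geodesic segment
in $\X^n$,
\begin{equation}\label{taylor}
V(\Exp_\x\mathbf u)\le V(\x)+\ip{\nabla V(\x)}{\mathbf u}+\frac\beta2\|\mathbf u\|^2 .
\end{equation}
We apply this once to (S1) and once to (S3).

\subsection{Consensus}

\begin{lem}\label{cons}
For every $k$, $\ \varphi(\vv_k)\le\varphi(\w_k)$ and
$V(\vv_k)\le V(\w_k)-2\epsilon\theta\,\varphi(\w_k)$.
\end{lem}

\begin{proof}
The first claim is the usual descent estimate, which follows from
$\Hess\varphi\preceq\mu I$:
\begin{equation}\label{descent}
\varphi(\vv_k)\le\varphi(\w_k)-\epsilon(1-\epsilon\mu/2)\|\nabla\varphi(\w_k)\|^2 .
\end{equation}
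Now let $\x\in\X^n$, and let $\gamma:[0,1]\to\X$ be the geodesic from $x^i$ to
$x^j$. The edge $\{i,j\}$ contributes $(h\circ\gamma)'(1)-(h\circ\gamma)'(0)$ to
$\ip{\nabla H(\x)}{\nabla\varphi(\x)}$. By \eqref{hess} this is at least
$\theta\,d^2(x^i,x^j)$, so
\begin{equation}\label{edge}
\ip{\nabla H}{\nabla\varphi}\ge2\theta\varphi\quad\text{on }\X^n .
\end{equation}
Take $\x=\w_k$ and $\mathbf u=-\epsilon\nabla\varphi(\w_k)$ in \eqref{taylor}. The
two terms $\mp\frac12\epsilon^2\beta\|\nabla\varphi(\w_k)\|^2$ cancel, leaving
$V(\vv_k)\le V(\w_k)-\epsilon\ip{\nabla H(\w_k)}{\nabla\varphi(\w_k)}$. Apply
\eqref{edge}.
\end{proof}

\subsection{Geodesically Convex Function Convergence Analysis}

Let $e_k^i=g_k^i-\nabla f^i(v_k^i)$, so that $\|e_k^i\|\le2C$. These vectors need
not be small. What matters is their mean, which we call the \emph{bias}:
\[
b_k=\frac1n\sum_i\T_{v_k^i}^{v_k^1}e_k^i .
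\]

\begin{lem}\label{track}
If $\T$ is transitive, then $b_k=0$ for all $k$.
\end{lem}

\begin{proof}
We have $b_0=0$. For $k\ge1$, transport (S2) to $v_k^1$ and sum over $i$.
Transitivity and $\sum_iq_{ij}=1$ give
\begin{equation}\label{conserve}
n\,b_k=\sum_j\T_{v_{k-1}^j}^{v_k^1}e_{k-1}^j=n\,\T_{v_{k-1}^1}^{v_k^1}b_{k-1},
\end{equation}
and the claim follows by induction.
\end{proof}

\begin{thm}\label{main}
Assume (A1)--(A4), and set
\[
B=C\big(\epsilon\beta\sqrt\Delta+\Lambda\sqrt{8/\lambda}\,\big),\qquad
K=\beta C^2+\frac{B^2}{2\epsilon\theta}.
\]
For every transport, all positive step sizes $a_m$ and every $k$,
\begin{equation}\label{bound}
\sum_{m=0}^k2a_m\big(f(\vv_m)-f(w^*)\big)+\frac{2\epsilon\theta}{n}\sum_{m=0}^k\varphi(\w_m)
\le d^2(o,w^*)+K\sum_{m=0}^ka_m^2+2r\sum_{m=0}^ka_m\|b_m\| .
\end{equation}
If $\T$ is transitive, the last sum vanishes and \eqref{claim} holds with $K$ in
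place of $K_0$.
\end{thm}

\begin{proof}
Fix $k$ and write $\varphi_k=\varphi(\w_k)$. By Lemma~\ref{cons},
$\varphi(\vv_k)\le\varphi_k$. We have
\[
\ip{\nabla V(\vv_k)}{\g_k}
=\sum_i\ip{\nabla h(v_k^i)}{\nabla f^i(v_k^i)}
+\sum_i\ip{\nabla h(v_k^i)}{e_k^i}
+\frac{\epsilon\beta}2\ip{\nabla\varphi(\vv_k)}{\g_k}.
\]
By \eqref{convex}, the first term is at least $n(f(\vv_k)-f(w^*))$. By \eqref{cs}
and $\|\g_k\|\le C\sqrt n$, the third is at least
$-C\epsilon\beta\sqrt{\Delta n\varphi_k}$. For the second, put
$u^i=\T_{v_k^i}^{v_k^1}\nabla h(v_k^i)$. Then $\|\bar u\|\le r$, and \eqref{lip}
and \eqref{poincare} give $\sum_i\|u^i-\bar u\|^2\le2\Lambda^2\varphi_k/\lambda$.
Since $\T$ is isometric, the second term equals
\[
n\ip{\bar u}{b_k}+\sum_i\ip{u^i-\bar u}{\T_{v_k^i}^{v_k^1}e_k^i}
\ \ge\ -nr\|b_k\|-C\Lambda\sqrt{8n\varphi_k/\lambda}.
\]
Now use \eqref{taylor} with $\x=\vv_k$ and $\mathbf u=-a_k\g_k$, followed by
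Lemma~\ref{cons}:
\begin{multline*}
V(\w_{k+1})\le V(\w_k)-na_k\big(f(\vv_k)-f(w^*)\big)+nra_k\|b_k\|\\
+\tfrac12n\beta C^2a_k^2+a_kB\sqrt{n\varphi_k}-2\epsilon\theta\varphi_k .
\end{multline*}
Insert $a_kB\sqrt{n\varphi_k}\le\epsilon\theta\varphi_k+nB^2a_k^2/(4\epsilon\theta)$,
multiply by $2/n$ and sum over the iterations. Since $V\ge0$ and
$V(\w_0)=\frac n2d^2(o,w^*)$, this gives \eqref{bound}. The last assertion follows
from Lemma~\ref{track} and $d^2(o,w^*)\le d^2(\w_0,\w^*)$.
\end{proof}

Consensus, which \cite{shah} proves beforehand, is now a consequence.

\begin{cor}\label{conv}
Suppose also that $\T$ is transitive, $\sum a_k=\infty$ and $\sum a_k^2<\infty$.
Then, for all $i$ and $j$,
\[
d(w_k^i,w_k^j)\to0,\qquad d(v_k^i,v_k^j)\to0,\qquad\liminf_k f(v_k^i)=f(w^*).
\]
\end{cor}

\begin{proof}
Each $f^j$ is $C$-Lipschitz on $\X$. By \eqref{cs} and Lemma~\ref{cons},
\[
2a_m\big(f(v_m^i)-f(\vv_m)\big)\le2a_mC\sqrt{2n\varphi_m}
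\le\frac{\epsilon\theta}n\varphi_m+\frac{2n^2C^2}{\epsilon\theta}a_m^2 .
\]
With $K'=K+2n^2C^2/(\epsilon\theta)$, inequality \eqref{bound} therefore gives,
for any transport,
\begin{equation}\label{node}
\sum_{m=0}^k2a_m\big(f(v_m^i)-f(w^*)\big)+\frac{\epsilon\theta}{n}\sum_{m=0}^k\varphi_m
\le d^2(o,w^*)+K'\sum_{m=0}^ka_m^2+2r\sum_{m=0}^ka_m\|b_m\| .
\end{equation}
Here $b_m=0$, so the right side is bounded. Every term on the left is
nonnegative. Thus $\varphi_m\to0$, which gives the first two limits by
\eqref{cs} and Lemma~\ref{cons}. The third follows from $\sum a_m=\infty$.
\end{proof}

\noindent\textit{Remark.} The constant $K_0$ contains the factor
$\sqrt n/(1-\sigma_2(Q))$, where $\sigma_2$ is the second singular value. In $K$
its place is taken by $1/\lambda$, and $\lambda\ge1-\sigma_2(Q)$. Indeed, for
$u\in\mathbb R^n$ with zero sum,
\[
\sum_{\{i,j\}\in\Ed}(u^i-u^j)^2\ge\frac12\sum_{i,j}q_{ij}(u^i-u^j)^2
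=u^{\top}(I-Q)u\ge(1-\sigma_2(Q))\|u\|^2 .
\]

\subsection{The Bias of Parallel Transport}

This part is a supplement, and nothing above depends on it. Let $\eta$ be the
least constant such that
\begin{equation}\label{hol}
\|\T_y^z\T_x^y-\T_x^z\|\le\eta\,d(x,y)\,d(y,z)\qquad(x,y,z\in\X).
\end{equation}
Thus $\eta=0$ exactly when $\T$ is transitive. With $\T=P$, the next result
describes what the unmodified algorithm does achieve.

\begin{prop}\label{bias}
Assume (A1)--(A4), $\sum a_k=\infty$ and $S:=\sum a_k^2<\infty$. For every
transport, $\eta$ is finite and
\[
\sum_k\varphi(\w_k)\le cC^2S,\qquad \sup_k\|b_k\|\le c\,\eta C^3S,
\]
where $c$ depends only on $n,\epsilon,\mu,\theta$. In particular the nodes reach
consensus, and $\liminf_kf(v_k^i)\le f(w^*)+c\,r\eta C^3S$ for all $i$.
\end{prop}

\begin{proof}
See Appendix I.
\end{proof}

\section{Counterexamples}

\subsection{Parallel transport on the sphere and the hyperbolic plane}

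\begin{thm}\label{counter}
Let $\M$ be the unit $2$-sphere or the hyperbolic plane. Take $n=2$,
$q_{ij}=\frac12$, $\epsilon=\frac14$, $a_0=\frac13$, $a_k=1/k$ for $k\ge1$, and
$\T=P$. There are a set $\X$ as in Section 2.1, a starting point and smooth
functions $f^1,f^2$, strongly convex on $\X$, such that (A1)--(A4) hold and
\[
v_k^1=v_k^2=p\quad\text{for all }k\ge2,\qquad f(p)>f(w^*).
\]
Hence \eqref{claim} fails for large $k$, whatever the value of $K_0$.
\end{thm}

The three further assumptions of \cite{shah} listed after (A4) also hold in this
example.

\begin{proof}
Multiplying the metric and both functions by the same positive constant does not
change the iterates. So it suffices to treat constant curvature $\kappa\ne0$, of
either sign, with $|\kappa|$ small. Use normal coordinates centred at $o$, and let
$\X$ be the closed disc of radius $3$. As $\kappa\to0$, the metric tends smoothly
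to the Euclidean one on the disc of radius $4$. For small $|\kappa|$, therefore,
$\X$ is convex, $r=6$ is admissible, and we may take $\mu=3$, the flat value being
$2$. In particular (A4) holds.

\emph{The trajectory.} Put $p^1=(1,1)$, $p^2=(-1,1)$ and $p=(0,2)$. Extend the
geodesic segment $p^1p^2$ by half its length beyond each $p^i$, and call the new
endpoints $z^i$. We prescribe
\[
(v_0^i,v_1^i,v_2^i)=(o,\,p^i,\,p),\qquad
(g_0^i,g_1^i,g_2^i)=\big(-3\Exp_o^{-1}z^i,\ -\Exp_{p^i}^{-1}p,\ 0\big).
\]
These values obey (S1) and (S3), with $w_1^i=z^i$ and $w_2^i=p$. They obey (S2)
if $\nabla f^i(v_k^i)=s_k^i$ for $k=0,1,2$, where
\begin{equation}\label{data}
s_0^i=g_0^i,\qquad
s_k^i=g_k^i-\frac12\sum_jP_{v_{k-1}^j}^{v_k^i}g_{k-1}^j+P_{v_{k-1}^i}^{v_k^i}s_{k-1}^i .
\end{equation}
In that case induction gives $v_k^i=p$ and $g_k^i=0$ for all $k\ge2$.

\emph{The functions.} The vectors $s_k^i$ depend continuously on $\kappa$. At
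$\kappa=0$ the data of node $1$ are
\[
\begin{array}{c|ccc}
 & k=0 & k=1 & k=2\\ \hline
v_k^1 & (0,0) & (1,1) & (0,2)\\
g_k^1 & (-6,-3) & (1,-1) & (0,0)\\
s_k^1 & (-6,-3) & (-5,-1) & (-5,0)
\end{array}
\]
and those of node $2$ are their mirror images in the vertical axis. These $s_k^i$
are the Euclidean gradients at $v_k^i$ of the strongly convex quadratics
\[
F^1(x,y)=\tfrac14(x^2+2xy+3y^2)-6x-3y,\qquad F^2(x,y)=F^1(-x,y).
\]
For $\kappa\neq0$, let $\ell_k^i$ be the linear form
$\ip{s_k^i}{\cdot}_{v_k^i}-dF^i(v_k^i)$. Fix a smooth function $\chi$ that equals
$1$ near the origin and is supported in the disc of radius $\frac12$. In
coordinates, set
\[
f^i(u)=F^i(u)+\sum_{k=0}^2\chi(u-v_k^i)\,\ell_k^i(u-v_k^i).
\]
Then $\nabla f^i(v_k^i)=s_k^i$. As $\kappa\to0$, the forms $\ell_k^i$ and the
Christoffel symbols tend to zero. Hence $\Hess f^i$ is positive definite on $\X$
for small $|\kappa|$.

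Extend both functions to $\M$ by multiplying them by one smooth cutoff with
values in $[0,1]$, equal to $1$ near $\X$ and supported in the disc of radius $4$.
Since $\frac12(F^1+F^2)=\frac14x^2+\frac34(y-2)^2-3$, we have $f(p)=-3$, while
$f\ge-\frac{11}4$ outside $\X$. So $f$ has a global minimizer $w^*$ in $\X$, and
(A1)--(A3) hold for some $C$.

\emph{The final point is not optimal.} Let $\delta=\frac12(s_0^1-s_0^2)$. For
$k=1$, equation \eqref{data} reads $s_1^1-g_1^1=P_o^{p^1}\delta$ and
$s_1^2-g_1^2=-P_o^{p^2}\delta$. Summing \eqref{data} over $i$ for $k=2$ then gives
\[
2\nabla f(p)=s_2^1+s_2^2=P_{p^1}^pP_o^{p^1}\delta-P_{p^2}^pP_o^{p^2}\delta .
\]
By the Gauss--Bonnet theorem, the two vectors on the right differ by a rotation
through the angle $\pm\kappa A$, where $A$ is the area of the geodesic
quadrilateral $o\,p^1p\,p^2$. Thus
$\|\nabla f(p)\|=\|\delta\|\,|\sin(\kappa A/2)|$. As $\kappa\to0$ we have
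$\|\delta\|\to6$ and $A\to2$. So $\nabla f(p)\ne0$ for small $\kappa\ne0$, and
$f(p)>f(w^*)$. The left side of \eqref{claim} then tends to infinity, while the
right side stays bounded.
\end{proof}

\subsection{The printed constant on a circle}

The constant of \cite[Theorem 6]{shah} has the form $K_0=K_1D+K_2$, where $D$ is
an upper bound for the diameter of $\M$. The factor $K_1>0$ depends only on $n$,
$C$, $Q$, $\epsilon$, the Hessian bounds for $\varphi$, and $\sup_ka_k/a_{k+1}$.
The term $K_2$ is positive. On a flat manifold it is independent of $D$, $Q$ and
the $a_k$, and it tends to $3C^2$ as $\epsilon\to0$. For a transitive transport,
Theorem~\ref{main} yields the printed inequality verbatim once $D\ge K/K_1$. For
small $D$ that inequality can fail, as follows.

Let $\M$ be a circle and $n=2$. Let $f^1=-f^2$ be smooth and equal to the signed
arc length from $o=w^*=0$ on an arc $\X$ around $0$. Let $Q$ have second
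eigenvalue $\rho\in(-1,0)$. Then $f\equiv0$, $g_k^1=-g_k^2=\rho^k$ and $C=1$. The
number $x_k=v_k^1=-v_k^2=f(\vv_k)$ satisfies
\[
x_0=0,\qquad x_{k+1}=(1-2\epsilon)(x_k-a_k\rho^k).
\]
Let $a_0,\dots,a_{59}$ be $t,2t,t,2t,\dots$, and let $a_k=t/k$ afterwards. At the
limiting values $(\epsilon,\rho)=(0,-1)$ we get $x_{2j}=jt$ and
$x_{2j+1}=(j-1)t$ for $j<30$, so
\[
\sum_{k=0}^{59}2a_kx_k=2490\,t^2,\qquad\sum_{k=0}^{59}a_k^2=150\,t^2 .
\]
Fix $\epsilon>0$ and $\rho>-1$ so close to these values that $K_2<4$ and the ratio
of the two sums exceeds $16$. Neither this ratio nor $K_1$ depends on $t$. The
whole trajectory is bounded and proportional to $t$, so the lengths of $\X$ and
$\M$, and with them $D$, can be taken proportional to $t$. For small $t$ we obtain
$K_0<5$, and \eqref{claim} fails at $k=59$.

\section*{Appendix I: Proof of Proposition \ref{bias}}

\emph{Finiteness of $\eta$.} For fixed $y$, the endomorphism
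$(\T_y^z)^{-1}\T_x^z(\T_x^y)^{-1}-I$ of $T_y\M$ is smooth in $(x,z)$. It vanishes
when $x=y$ and when $z=y$. By compactness, its mixed derivative in $x$ and $z$ is
bounded uniformly on $\X^3$. Integrating this derivative along the geodesics from
$y$ to $x$ and from $y$ to $z$ gives \eqref{hol}.

\emph{Disagreement.} Let $\x\in\X^n$ and $\delta=\max_{i,j}d(x^i,x^j)$. Put $z=x^1$
if $2\delta\le r$, and $z=w^*$ otherwise. In both cases $d(x^i,z)\le2\delta$ for
all $i$, and the geodesics between the $x^i$ stay within distance $r$ of $z$. So
the proof of \eqref{edge} applies at $\x$ with $h_z$ in place of $h$. Together
with \eqref{cs} it gives
\[
2\theta\varphi(\x)\le2\delta\sqrt n\,\|\nabla\varphi(\x)\|
\le2n\sqrt{2\varphi(\x)}\,\|\nabla\varphi(\x)\| .
\]
Hence $\|\nabla\varphi\|^2\ge\theta^2\varphi/(2n^2)$ on $\X^n$. By
\eqref{descent}, $\sqrt{\varphi(\vv_k)}\le(1-\tau)\sqrt{\varphi_k}$ for some
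$\tau\in(0,1)$ that depends only on $n,\epsilon,\mu,\theta$. Step (S3) changes the
length of each of the at most $n^2/2$ edges by at most $2Ca_k$. Therefore
\[
\sqrt{\varphi_{k+1}}\le(1-\tau)\sqrt{\varphi_k}+nCa_k .
\]
Since $\varphi_0=0$, Minkowski's inequality yields
$\sum_k\varphi_k\le n^2C^2S/\tau^2$.

\emph{Bias.} For $k\ge1$, let $\delta_k$ be the diameter of the set of all points
$v_{k-1}^j$ and $v_k^j$. By \eqref{cs},
\[
\delta_k\le\sqrt{2n\varphi_k}+2\max_jd(v_{k-1}^j,v_k^j)
\le\sqrt{2n\varphi_k}+2Ca_{k-1}+4\epsilon\sqrt{n\varphi_k}.
\]
So $\sum_k\delta_k^2\le c'C^2S$, with $c'$ depending only on
$n,\epsilon,\mu,\theta$. By \eqref{hol}, each of the two equalities in
\eqref{conserve} holds for a general transport up to an error of norm at most
$2nC\eta\delta_k^2$. Thus $\|b_k\|\le\|b_{k-1}\|+4C\eta\delta_k^2$, and $b_0=0$
gives $\sup_k\|b_k\|\le4c'\eta C^3S$. Finally, divide \eqref{node} by
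$2\sum_{m\le k}a_m$ and let $k\to\infty$ to obtain the bound on
$\liminf_kf(v_k^i)$. \qed

\end{document}
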